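# Global identifiability in linear difference graphs is ∀ℝ-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A difference graph records which direct effects differ between two populations. Assaad (2025) gave simple graphical conditions under which one adjustment set is valid for every pair of models with a given difference graph. This paper determines how far such conditions can be improved when any identification method may be used. It considers linear models, Gaussian ones included, with no hidden confounding and a shared topological ordering. Both observational distributions are available, and identification is required for all parameter values. When the outcome lies in a *layer* of the difference graph, a polynomial-time rule characterizes the identifiable direct effects and goes strictly beyond adjustment. In general, however, deciding identifiability is complete for the universal theory of the reals, and hence coNP-hard. This holds for direct effects, total effects and their changes, even on graphs in which adding one edge would put every vertex in a layer. There is also a difference graph in which a direct effect is determined by every compatible pair of rational covariance matrices and yet is not identifiable.

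## 1 Introduction

Epidemiologists often need to compare the effect of an exposure across two populations whose causal graphs are unknown. They may nevertheless know which mechanisms differ. A difference graph represents this knowledge, and several algorithms learn such graphs, or parts of them, from data (Wang et al., 2018; Ghoshal et al., 2019; Bystrova and Devijver, 2026).

Assaad (2025) began the study of causal reasoning from a given difference graph. Suppose that there is no hidden confounding and that the populations share a topological ordering. Apart from trivial cases, his Theorem 3 shows that a linear direct effect has a common single-door set exactly when every vertex is an ancestor or a descendant of the outcome. His Theorem 1 gives the corresponding condition on the exposure for a common back-door set. These results settle identification by the two adjustment criteria. They leave open what else is identifiable, and whether a complete graphical criterion exists, as it does for causal diagrams (Shpitser and Pearl, 2006).

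This work addresses these questions for linear models under the same assumptions, with identification required for all parameter values. It first extends the two conditions to a complete criterion for vertices that lie in a layer. The gain comes from combining the two distributions, which adjustment does not do.

The main result is that this improvement cannot be continued efficiently. One edge away from the layered case, identifiability encodes the minimum rank of an arbitrary zero pattern, and deciding it is ∀ℝ-complete. Thus no polynomial-time criterion is complete unless P = NP. The input is only the graph and the query, and the models have neither hidden confounding nor cycles.

Section 2 sets up the problem and two tools. Section 3 treats layers, and Section 4 proves the lower bound. Section 5 discusses related works, and Section 6 concludes. Throughout, $M[v,u]$ denotes a matrix entry, $M[\mathbb A,\mathbb B]$ a submatrix, and $e_v$ a coordinate vector.

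## 2 Difference graphs, linear models, and identifiability

Population $k\in\{1,2\}$ is described by a linear structural causal model (SCM) on a set $\mathbb V$ of variables:
$$v=\sum_{u}\alpha^k_{u,v}\,u+U^k_v\qquad(v\in\mathbb V).$$
Write $A_k[v,u]=\alpha^k_{u,v}$. Let $\Omega_k$ be the covariance matrix of the noise and $\Sigma_k$ that of $\mathbb V$. The following assumptions are made throughout. They are those of Assaad (2025), with the moment conditions for regression made explicit.

**Assumption 1.** The noise variables of each population are mutually independent.

**Assumption 2.** The noise variables are centered, with positive densities and finite variances.

**Assumption 3.** The two causal graphs are acyclic and have a common topological ordering.

Let $\mathcal D$ be a directed acyclic graph on $\mathbb V$. A matrix $N$ has *support* $\mathcal D$ if $N[v,u]\ne0$ exactly when $u\to v$ is in $\mathcal D$. The set of ancestors of $X$ is denoted $An(X,\mathcal D)$.

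**Definition 1 (Model for a difference graph).** A *model for* $\mathcal D$ is a pair of linear SCMs satisfying Assumptions 1–3 such that $\Delta=A_1-A_2$ has support $\mathcal D$. It has *stable noise* if $\Omega_1=\Omega_2$.

Stable noise is not assumed unless stated. An *ordering* of a model is a common topological ordering of its two graphs. It is necessarily a topological ordering of $\mathcal D$.

For distinct $X$ and $Y$, the direct effect is $\alpha^k_{X,Y}$ and the total effect is
$$\tau^k_{X,Y}=(I-A_k)^{-1}[Y,X]=\operatorname{cov}(Y,U^k_X)/\operatorname{var}(U^k_X).\tag{1}$$
The direct and total causal changes are $\Delta[Y,X]$ and $\tau^1_{X,Y}-\tau^2_{X,Y}$.

**Definition 2 (Identifiability).** A function of $(A_1,A_2)$ is *identifiable in* $\mathcal D$ if it takes the same value on any two models for $\mathcal D$ that have the same pair of observational distributions.

This is Definition 2 of Assaad (2025), read with both distributions available. It is often called global identifiability.

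Call two models for $\mathcal D$ *equivalent* if they have the same $(\Sigma_1,\Sigma_2)$. Any noise can be replaced by Gaussian noise of the same variance, so a quantity is identifiable exactly when equivalent models agree on it. The populations can be exchanged, so an effect is identifiable in one exactly when it is identifiable in the other. The index $k$ is therefore often omitted.

The *equation of* $v$ is identifiable if row $v$ of $A_1$ and of $A_2$ is identifiable. In that case all direct effects on $v$ are identifiable, and by (1) so are all total effects of $v$.

**Problem 1.** Which effects are identifiable in $\mathcal D$ although no common adjustment set exists?

**Problem 2.** How hard is it to decide from $\mathcal D$ whether a given effect or change is identifiable?

### Comparing equivalent models

A nonempty set $\mathbb C\subseteq\mathbb V$ is a *block* if every other vertex is either an ancestor of all of $\mathbb C$ or a descendant of all of $\mathbb C$ in $\mathcal D$. Let $\mathbb P$ be the set of vertices of the first kind. Every ordering starts with $\mathbb P$, followed by $\mathbb C$.

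Fix a block and a model. Put $L_k=I-A_k[\mathbb C,\mathbb C]$ and restrict $\Omega_k$ to $\mathbb C$. The regression of $\mathbb C$ on $\mathbb P$ has coefficient matrix and residual precision matrix
$$F_k=L_k^{-1}A_k[\mathbb C,\mathbb P],\qquad K_k=L_k^\top\Omega_k^{-1}L_k.$$
Both depend only on $\Sigma_k$.

Let $\bar v$ be the residual of $v\in\mathbb C$ in population 1, viewed as a linear form in $\mathbb V$. Give the span of these residuals the inner product defined by $\Sigma_1$. Equivalent models share this Euclidean space. With $\sigma_v^2=\Omega_1[v,v]$, define
$$\varepsilon_v=\frac1{\sigma_v}\sum_{u\in\mathbb C}L_1[v,u]\,\bar u\quad(v\in\mathbb C),\qquad 
\xi_z=\sum_{v\in\mathbb C}\frac{\Delta[v,z]}{\sigma_v}\,\varepsilon_v\quad(z\in\mathbb P\cup\mathbb C).$$
A tilde marks the corresponding objects of a second, equivalent model.

**Lemma 2.1.**

(a) The $\varepsilon_v$ form an orthonormal basis. On each initial segment of the ordering of $\mathbb C$, the $\varepsilon_v$ and the $\bar v$ have the same span.

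(b) If $\varepsilon_v$ and $\tilde\varepsilon_v$ are proportional, then $A_1$ and $\tilde A_1$ have the same row $v$.

(c) For $z\in\mathbb P$, $\ \xi_z-\tilde\xi_z=-\sum_{u\in\mathbb C}F_2[u,z]\,(\xi_u-\tilde\xi_u)$.

*Proof.* The $\varepsilon_v$ are the standardized noise variables and $L_1$ is unit triangular. This gives (a).

For (b), the coefficient of $\bar v$ in $\sigma_v\varepsilon_v$ is 1, so $L_1$ and $\tilde L_1$ have the same row $v$. Now use $A_1[\mathbb C,\mathbb P]=L_1F_1$.

For (c), we have $\Delta[\mathbb C,\mathbb P]=L_1F_1-L_2F_2$ and $L_2=L_1+\Delta[\mathbb C,\mathbb C]$. Hence
$$L_1^{-1}\big(\Delta[\mathbb C,\mathbb P]+\Delta[\mathbb C,\mathbb C]F_2\big)=F_1-F_2.$$
Also $\langle\bar v,\xi_z\rangle=(L_1^{-1}\Delta[\mathbb C,z])_v$. So the inner product of $\xi_z+\sum_uF_2[u,z]\xi_u$ with each $\bar v$ equals $(F_1-F_2)[v,z]$, which is the same in both models. ∎

### Constructing equivalent models

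**Lemma 2.2.** Let $R$ be invertible and $Q$ orthogonal. Suppose that each of $R$ and $QR$ is lower triangular in some topological ordering of $\mathcal D$, and that $N$ and $QN$ both have support $\mathcal D$. Then there are two equivalent Gaussian models for $\mathcal D$ with stable noise. In the first, for $u\neq v$,
$$\alpha^1_{u,v}=-\frac{R[v,u]}{R[v,v]},\qquad \tau^1_{u,v}=R^{-1}[v,u]\,R[u,u],\qquad \Delta[v,u]=\frac{N[v,u]}{R[v,v]}.$$
In the second, the same formulas hold with $(QR,QN)$ in place of $(R,N)$.

*Proof.* Let $\mathbf V$ be the vector of variables and $\eta$ a standard Gaussian vector. Define the populations by $R\mathbf V=\eta$ and $(R+N)\mathbf V=\eta$, dividing equation $v$ by $R[v,v]$. The two matrices are triangular in the same ordering and have the same diagonal. This gives a model with stable noise and the stated parameters. Do the same with $(QR,QN)$. The precision matrices $R^\top R$ and $(R+N)^\top(R+N)$ are unchanged. ∎

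The following fact will supply the triangular matrices.

(LU) *If an orthogonal matrix $Q$ has no zero principal minor, then for any ordering of its indices there is an invertible lower triangular $R$ such that $QR$ is upper triangular.*

Indeed, take the lower factor in an LU factorization of $Q^\top=Q^{-1}$.

## 3 Identification of effects using difference graphs with a layer

A *layer* is a block with no edge of $\mathcal D$ between its vertices. The nontrivial conditions in Theorems 1 and 3 of Assaad (2025) require $\{X\}$ and $\{Y\}$, respectively, to be a layer. This section treats layers of any size.

**Definition 3 (Forcing).** Initially, all vertices of a layer $\mathbb L$ are unforced. Repeatedly declare $v\in\mathbb L$ *forced* if it is the only unforced vertex of $\mathbb L$, or if it is the only unforced child in $\mathbb L$ of some vertex of $\mathcal D$.

The rule is monotone, so its result does not depend on the order of the steps. It runs in polynomial time.

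**Theorem 1.** Consider linear models under Assumptions 1–3, and distinct vertices $X,Y$ of $\mathcal D$.

**A.1** If $Y$ lies in a layer, then $\alpha_{X,Y}$ is identifiable iff $Y\in An(X,\mathcal D)$ or $Y$ is forced.

**A.2** If $X$ lies in a layer, then $\tau_{X,Y}$ is identifiable iff $Y\in An(X,\mathcal D)$ or $X$ is forced.

*Proof.* If $Y\in An(X,\mathcal D)$, both effects vanish. Otherwise Lemma 3.1 gives sufficiency and Lemma 3.2 gives necessity. ∎

For example, let $\mathcal D$ have the edges $Z\to X$, $Z\to W$, $X\to W$ and $X\to Y$. No directed path joins $W$ and $Y$, so there is no common single-door set for $\alpha_{X,Y}$. But $\{W,Y\}$ is a layer in which $Z$ forces $W$, after which $Y$ is forced. With $F_k$ the regression of $(W,Y)$ on $(Z,X)$,
$$\alpha^k_{X,Y}=F_k[Y,X]-\frac{(F_1-F_2)[Y,Z]}{(F_1-F_2)[W,Z]}\,F_k[W,X].$$
The denominator equals $\Delta[W,Z]\neq0$, and the ratio equals $\alpha_{W,Y}$.

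**Lemma 3.1.** The equation of a forced vertex is identifiable.

*Proof.* Take two equivalent models and $\mathbb C=\mathbb L$. We have $\xi_u=\tilde\xi_u=0$ for $u\in\mathbb L$, so $\xi_z=\tilde\xi_z$ for $z\in\mathbb P$ by Lemma 2.1(c).

Suppose inductively that $\varepsilon_u$ and $\tilde\varepsilon_u$ are proportional for every $u$ forced before $v$. Consider the orthogonal complement of these vectors. If $v$ is the last unforced vertex, this complement is a line containing $\varepsilon_v$ and $\tilde\varepsilon_v$. If $v$ is the only unforced child of $z$, the projection of $\xi_z$ on the complement is a nonzero multiple of both $\varepsilon_v$ and $\tilde\varepsilon_v$. In either case they are proportional, and Lemma 2.1(b) applies. Exchanging the populations handles $A_2$. ∎

**Lemma 3.2.** Let $\mathbb T$ be the set of vertices of a layer that remain unforced, and let $Y\notin An(X,\mathcal D)$. If $Y\in\mathbb T$, then $\alpha_{X,Y}$ is not identifiable. If $X\in\mathbb T$, then $\tau_{X,Y}$ is not identifiable.

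*Proof.* Since forcing has stopped, $|\mathbb T|\ge2$ and no vertex has exactly one child in $\mathbb T$. Choose a unit vector $w$ with support $\mathbb T$ such that no subset of the $w_v^2$ sums to $1/2$. The reflection $Q=I-2ww^\top$ then has no zero principal minor. We can choose $N$ with support $\mathcal D$ and all columns orthogonal to $w$, so that $QN=N$.

Take a topological ordering in which $\mathbb T$ is consecutive. The order within $\mathbb T$ is arbitrary. Let $R$ be invertible and lower triangular, with $R[\mathbb T,\mathbb T]$ given by (LU) for $Q[\mathbb T,\mathbb T]$. Then $QR$ is lower triangular in the ordering with $\mathbb T$ reversed, so Lemma 2.2 applies. The remaining entries of $R$, or alternatively of $R^{-1}$, are free.

Suppose $Y\in\mathbb T$. If $X\in\mathbb T$, put $X$ last in $\mathbb T$ and set $v=X$. Otherwise put $X$ before $\mathbb T$, choose $v\in\mathbb T\setminus\{Y\}$, and set $R[\mathbb T,X]=e_v$. In both cases $R[\mathbb T,X]$ is a nonzero multiple of $e_v$ with $v\ne Y$. Thus $R[Y,X]=0$, whereas $(QR)[Y,X]\ne0$ because $Q[Y,v]\ne0$.

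Suppose $X\in\mathbb T$. If $Y\in\mathbb T$, put $Y$ first in $\mathbb T$ and set $v=Y$. Otherwise put $Y$ after $\mathbb T$, choose $v\in\mathbb T\setminus\{X\}$, and set $R^{-1}[Y,\mathbb T]=e_v^\top$. Then $R^{-1}[Y,X]=0$, whereas $(R^{-1}Q^\top)[Y,X]\neq0$. ∎

## 4 Identification of effects using general difference graphs

This section first shows that identifiability can express any minimum rank condition with an even threshold, and then derives its complexity.

A *pattern* is a nonempty set $\Pi\subseteq\mathbb I\times\mathbb J$ that meets every row and every column. Its minimum rank $\operatorname{mr}(\Pi)$ is the least rank of a real matrix whose nonzero entries are exactly those in $\Pi$.

**Theorem 2.** Given a pattern $\Pi$ and an integer $r\ge1$, one can construct in time polynomial in $|\mathbb I|+|\mathbb J|+r$ a difference graph $\mathcal D$ with distinguished vertices $Z_0,W,X,Y,T$ such that the following hold for linear models under Assumptions 1–3.

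**B.1** If $\operatorname{mr}(\Pi)>2r$, then $\alpha_{X,Y}$, $\Delta[Y,Z_0]$, $\tau_{Y,T}$ and $\tau^1_{Y,T}-\tau^2_{Y,T}$ are all identifiable.

**B.2** If $\operatorname{mr}(\Pi)\le2r$, then none of them is identifiable, even among Gaussian models with stable noise.

Furthermore, adding the edge $X\to W$ to $\mathcal D$ puts every vertex in a layer.

*Proof.* Lemma 4.3 constructs a design, defined below, that has a solution iff $\operatorname{mr}(\Pi)\le2r$. Let $\mathcal D$ be its graph. If there is no solution, Lemma 4.1 shows that the equation of $Y$ is identifiable, which gives B.1. If there is a solution, Lemma 4.2 gives B.2. The last claim is checked after the construction. ∎

The class ∃ℝ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the reals. The class ∀ℝ consists of their complements, and it contains coNP.

**Theorem 3.** For linear models under Assumptions 1–3, deciding from $(\mathcal D,X,Y)$ whether the direct effect of $X$ on $Y$ is identifiable is ∀ℝ-complete. The same holds for the total effect, the direct causal change and the total causal change. All four problems remain ∀ℝ-complete if stable noise is assumed. Hardness holds on graphs in which one additional edge puts every vertex in a layer.

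*Proof.* For membership, express non-identifiability by quantifying existentially over two models. For each model, the variables are the entries of $A_k$, $(I-A_k)^{-1}$ and $\Omega_k^{-1}$, and a real position $o_v$ for each vertex. Assumption 3 says that $A_k[v,u]\ne0$ implies $o_u<o_v$. The remaining conditions are polynomial equations and inequalities: the inverse relations, positive variances, the support of $\Delta$, equal precision matrices, different values of the quantity, and stable noise if required.

For hardness, we use the theorem of Kim et al. (2024, Theorem 1) that it is ∃ℝ-complete to decide whether a rank-3 matroid, given by its independent sets, is representable over $\mathbb R$. Delete the loops of the matroid. Let $\Pi_0$ have a row for each element and a column for each rank-2 flat, with $(i,j)\in\Pi_0$ iff $i\notin j$. This is a pattern of polynomial size.

Over either $\mathbb R$ or $\mathbb Q$, the matroid is representable iff some matrix with pattern $\Pi_0$ has rank at most 3. Given representing vectors $p_i$, take the entries $\ell_j(p_i)$, where $\ell_j$ is a linear form whose kernel is spanned by the flat $j$. Conversely, factor such a matrix as $\ell_j(p_i)$ in dimension 3. A dependent triple lies in a rank-2 flat, so its vectors lie in the kernel of a nonzero form. For a basis, the three flats spanned by its pairs give a nonsingular diagonal submatrix, so its vectors are independent.

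Obtain $\Pi$ by adding one row and one column whose only nonzero position is their intersection. This raises the rank of every matrix with the pattern by exactly one. Apply Theorem 2 with $r=2$. ∎

Theorem 3 limits more than polynomial-time algorithms. Consider certificates of polynomial size that can be checked in polynomial time, such as adjustment sets, instruments or systems of paths. No family of such certificates covers all identifiable effects unless NP = coNP. No family of such obstructions covers all non-identifiable effects unless NP = ∃ℝ. The next consequence needs no complexity assumption.

**Corollary 1.** There is a difference graph in which $\alpha_{X,Y}$ is not identifiable, although any two equivalent models whose matrices $\Sigma_1,\Sigma_2$ are rational agree on it.

*Proof.* The nine-point Perles configuration defines a rank-3 matroid representable over $\mathbb R$ but not over $\mathbb Q$ (see Ziegler, 2008). Apply the preceding reduction to it. The effect is not identifiable by B.2. If two equivalent models with rational covariances disagreed on it, Lemmas 4.1 and 4.3 would give a rational matrix with pattern $\Pi$ and rank at most 4. This would represent the matroid over $\mathbb Q$. ∎

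### The construction

**Definition 4 (Design).** A *design* consists of a finite set $\mathbb S$, a nonempty subset $\mathbb S_*$, and a finite family $(\mathbb S_b)_{b\in\mathbb B}$ of subsets of $\mathbb S$ that includes every singleton. A *solution* consists of matrices $G,H\in\mathbb R^{\mathbb B\times\mathbb S}$ and a vector $c\in\mathbb R^{\mathbb S}$ with support $\mathbb S_*$ such that
$$(G[b,z],H[b,z])\ne(0,0)\iff z\in\mathbb S_b,\qquad G^\top H+H^\top G=cc^\top.\tag{2}$$
The *contribution* of $b$ to the entry $(z,z')$ is $m_b(z,z')=G[b,z]H[b,z']+H[b,z]G[b,z']$.

Enumerate $\mathbb S=\{Z_1,\dots,Z_n\}$ with $Z_n\in\mathbb S_*$. The *graph of the design* has vertex set $\{Z_0,W,X,Y,T\}\sqcup\mathbb S\sqcup\mathbb B$ and the following edges:

- the path $Z_0\to Z_1\to\dots\to Z_n$;
- $Z_0\to X$ and $Z_0\to Y$;
- $z\to W$ and $z\to X$ for $z\in\mathbb S_*$;
- $z\to b$ for $b\in\mathbb B$ and $z\in\mathbb S_b$;
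- $X\to v$ for $v\in\{Y\}\cup\mathbb B$;
- $v\to T$ for $v\in\{W,Y\}\cup\mathbb B$.

The set $\mathbb C=\{W,X,Y\}\cup\mathbb B$ is a block, with $\mathbb P=\{Z_0\}\cup\mathbb S$. If $X\to W$ is added, then $\{W,Y\}\cup\mathbb B$ becomes a layer and every other vertex forms a layer by itself.

With that extra edge, $Z_0$ forces $Y$. Without it, $W$ may precede $X$ in one model and follow $X$ in another. The next lemma shows that this is the only way for the equation of $Y$ to be ambiguous, and that such ambiguity requires a solution of the design.

**Lemma 4.1.** If two equivalent models for the graph of a design disagree on the equation of $Y$, then the design has a solution. If $\Sigma_1,\Sigma_2$ are rational, it has a solution whose contributions are all rational.

*Proof.* After exchanging the populations if necessary, assume that row $Y$ of $A_1$ differs. Fix an ordering of each model. Within $\mathbb C$, only $W$ can precede $X$. Let $\mathcal G=\operatorname{span}(\bar X,\bar W)$ if $W$ precedes $X$ in at least one ordering, and $\mathcal G=\operatorname{span}(\bar X)$ otherwise. In both cases $\varepsilon_X,\tilde\varepsilon_X\in\mathcal G$.

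*Step 1: $\xi_z-\tilde\xi_z\in\mathcal G$ for all $z\in\mathbb P$.* The only vertex of $\mathbb C$ with children in $\mathbb C$ is $X$. By Lemma 2.1(c), it suffices to show that $\xi_X-\tilde\xi_X\in\mathcal G$.

Put $\delta=\Delta[\mathbb C,X]$, so that $L_2=L_1+\delta e_X^\top$. Let $v\in\mathbb C$ follow $X$ in both orderings. The coefficient of $\bar v$ in $\xi_X$ is $\gamma=\delta^\top\Omega_1^{-1}L_1e_v$. Set
$$h=L_1^{-1}\Omega_2\Omega_1^{-1}L_1e_v.$$
Triangularity gives $h_X=0$, so $L_2h=L_1h$. Therefore
$$K_2h=L_2^\top\Omega_1^{-1}L_1e_v=K_1e_v+\gamma e_X.$$
Multiplying by $K_2^{-1}$ and reading coordinate $X$ yields
$$\gamma=-\frac{(K_2^{-1}K_1)[X,v]}{K_2^{-1}[X,X]}.$$
The same formula holds in the second model. So $\bar v$ has coefficient zero in $\xi_X-\tilde\xi_X$ for every such $v$, which proves the claim.

*Step 2: the orderings disagree on $W$ and $X$.* The children of $Z_0$ in $\mathbb C$ are $X$ and $Y$. Step 1 therefore gives nonzero numbers $a,\tilde a$ with
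$$\omega:=\tilde a\,\tilde\varepsilon_Y-a\,\varepsilon_Y\in\mathcal G.$$
By Lemma 2.1(b), $\omega\neq0$. If $W$ were on the same side of $X$ in both orderings, Lemma 2.1(a) would make both $\varepsilon_Y$ and $\tilde\varepsilon_Y$ orthogonal to $\mathcal G$, which is impossible.

We may thus assume that the first ordering of $\mathbb C$ starts with $W,X$ and the second starts with $X$. Then $\varepsilon_W,\varepsilon_X$ span $\mathcal G$, and $\tilde\varepsilon_X$ is proportional to $\bar X$. Both $\varepsilon_Y$ and $\tilde\varepsilon_Y$ are orthogonal to $\bar X$, so $(\bar X,\omega)$ is an orthogonal basis of $\mathcal G$. Since $\varepsilon_Y\perp\mathcal G$,
$$\tilde a\,\langle\tilde\varepsilon_Y,\omega\rangle=\|\omega\|^2\ne0.\tag{3}$$

*Step 3: the solution.* For $z\in\mathbb S$ and $b\in\mathbb B$, put
$$E[b,z]=\frac{\Delta[b,z]}{\sigma_b},\qquad \tilde E[b,z]=\frac{\tilde\Delta[b,z]}{\tilde\sigma_b},\qquad c_z=\frac{\tilde\Delta[W,z]}{\tilde\sigma_W},$$
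$$\eta_z=\sum_bE[b,z]\,\varepsilon_b,\qquad\tilde\eta_z=c_z\tilde\varepsilon_W+\sum_b\tilde E[b,z]\,\tilde\varepsilon_b.$$
No $z\in\mathbb S$ is a parent of $Y$ in $\mathcal D$, so $\xi_z-\eta_z$ and $\tilde\xi_z-\tilde\eta_z$ lie in $\mathcal G$. By Step 1, so does $\eta_z-\tilde\eta_z$.

Both $\eta_z$ and $\tilde\eta_z$ are orthogonal to $\bar X$, so their difference is a multiple of $\omega$. Both are also orthogonal to $\tilde\varepsilon_Y$. For $\tilde\eta_z$ this is orthonormality, and for $\eta_z$ it follows from $\tilde\varepsilon_Y\in\mathcal G+\mathbb R\varepsilon_Y$. By (3), $\eta_z=\tilde\eta_z$.

Comparing the Gram matrices of these vectors gives
$$E^\top E=\tilde E^\top\tilde E+cc^\top.\tag{4}$$
The entries $E[b,z]$ and $\tilde E[b,z]$ are nonzero exactly when $z\in\mathbb S_b$, and $c$ has support $\mathbb S_*$. Hence $G=(E+\tilde E)/2$ and $H=E-\tilde E$ satisfy (2). The contributions are
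$$m_b(z,z')=\frac{\Delta[b,z]\Delta[b,z']}{\sigma_b^2}-\frac{\tilde\Delta[b,z]\tilde\Delta[b,z']}{\tilde\sigma_b^2}.$$
All coefficients and noise variances come from regressing each vertex on its predecessors. They are therefore rational when $\Sigma_1,\Sigma_2$ are. ∎

The converse turns a solution into an orthogonal matrix to which Lemma 2.2 applies.

**Lemma 4.2.** If a design has a solution, then two equivalent Gaussian models for its graph, both with stable noise, disagree on each of $\alpha^1_{X,Y}$, $\Delta[Y,Z_0]$, $\tau^1_{Y,T}$ and $\tau^1_{Y,T}-\tau^2_{Y,T}$.

*Proof.* *Step 1: an orthogonal matrix on $\{W\}\cup\mathbb B$.* Whenever $\mathbb S_b=\{z\}$, replace $(G[b,z],H[b,z])$ by $(1,G[b,z]H[b,z])$. This preserves (2) and gives $G$ full column rank. Put
$$E=tG+\frac{H}{2t},\qquad\tilde E=tG-\frac H{2t}.$$
Then (4) holds. For large $t$, the entries $E[b,z]$ and $\tilde E[b,z]$ are nonzero exactly when $z\in\mathbb S_b$.

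Consider the matrices $\frac1t\binom{0}{E}$ and $\frac1t\binom{c^\top}{\tilde E}$, whose first row is indexed by $W$. They have the same Gram matrix, and both tend to $\binom0G$ as $t\to\infty$. Append to both the same fixed columns, chosen to make the limit invertible, and apply Gram–Schmidt. This gives orthogonal matrices $O_t,\tilde O_t$ with the same limit. On the first $n$ columns, the Gram–Schmidt coefficients depend only on the common Gram matrix. Thus $Q_1=\tilde O_tO_t^\top$ tends to $I$ and satisfies
$$Q_1\binom0E=\binom{c^\top}{\tilde E}.\tag{5}$$
Fix $t$ so large that, in addition, no principal minor of $Q_1$ vanishes.

Since $c\ne0$, equation (5) gives $Q_1[W,\mathbb B]\ne0$. Hence $|Q_1[W,W]|<1$ and $Q_1[\mathbb B,W]\ne0$. Also $Q_1[\mathbb B,\mathbb B]$ is invertible. So for generic $\tilde g\in\mathbb R^{\mathbb B}$, neither $\tilde g$ nor $Q_1^\top\binom0{\tilde g}$ has a zero entry. After rescaling, we obtain $g,\tilde g$ without zero entries such that
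$$Q_1\binom{-2/\sqrt6}{g}=\binom0{\tilde g}.\tag{6}$$

*Step 2: the two orderings.* With rows and columns indexed by $(W,X,Y)$, put
$$Q_0=\begin{pmatrix}\frac1{\sqrt6}&-\frac1{\sqrt6}&-\frac2{\sqrt6}\\ \frac1{\sqrt2}&\frac1{\sqrt2}&0\\ \frac1{\sqrt3}&-\frac1{\sqrt3}&\frac1{\sqrt3}\end{pmatrix},\qquad 
R_0=\begin{pmatrix}1&0&0\\-1&1&0\\-2&1&1\end{pmatrix}.$$
The matrix $Q_0$ is orthogonal, and
$$Q_0R_0=\begin{pmatrix}\sqrt6&-\frac3{\sqrt6}&-\frac2{\sqrt6}\\0&\frac1{\sqrt2}&0\\0&0&\frac1{\sqrt3}\end{pmatrix}.$$

Order $\{W\}\cup\mathbb B$ with $W$ first. By (LU), choose a lower triangular $R_1$ with $Q_1R_1$ upper triangular, scaled so that $R_1[W,W]=\sqrt6$. Define $R$ by modifying the identity matrix on $\mathbb V$ as follows:

- its submatrix on $(W,X,Y)$ is $R_0$;
- $R[\mathbb B,\{W\}\cup\mathbb B]=R_1[\mathbb B,\{W\}\cup\mathbb B]$;
- the entries $R[T,\{W\}\cup\mathbb B]$ are chosen in Step 4.

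Extend $Q_0$ and $Q_1$ by the identity, and let $Q=Q_1Q_0$.

The matrix $R$ is lower triangular in the ordering $(Z_0,\dots,Z_n,W,X,Y,\mathbb B,T)$. In $Q_0R$, rows $X$ and $Y$ have only diagonal entries, and the submatrix on $\{W\}\cup\mathbb B$ is $R_1$. Therefore $QR$ is lower triangular in the ordering $(Z_0,\dots,Z_n,X,Y,\mathbb B\text{ reversed},W,T)$. Both are topological orderings of $\mathcal D$.

*Step 3: the changed coefficients.* Define $N[\mathbb C,u]$ by the second and third columns of the table, and as zero for all other $u$. The last two columns follow from the definition of $Q_0$ and from (5) and (6).

| $u$ | $N$ on $(W,X,Y)$ | $N$ on $\mathbb B$ | $QN$ on $(W,X,Y)$ | $QN$ on $\mathbb B$ |
|---|---|---|---|---|
| $Z_0$ | $(0,2,-1)$ | $0$ | $(0,\sqrt2,-\sqrt3)$ | $0$ |
| $z\in\mathbb S_*$ | $(1,1,0)$ | $E[\mathbb B,z]$ | $(c_z,\sqrt2,0)$ | $\tilde E[\mathbb B,z]$ |
| $z\in\mathbb S\setminus\mathbb S_*$ | $(0,0,0)$ | $E[\mathbb B,z]$ | $(0,0,0)$ | $\tilde E[\mathbb B,z]$ |
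| $X$ | $(0,0,1)$ | $g$ | $(0,0,1/\sqrt3)$ | $\tilde g$ |

The rows outside $\mathbb C$ are unaffected by $Q$. Give them nonzero entries exactly on the edges of $\mathcal D$. Then $N$ and $QN$ both have support $\mathcal D$, and Lemma 2.2 gives two equivalent models.

*Step 4: the four quantities.* In the first model, $\alpha^1_{X,Y}=-1$ and $\Delta[Y,Z_0]=-1$. In the second, these values are $0$ and $-3$.

In the first model, $Y$ has no child in $\mathbb C$ in either population. In the second, column $Y$ of $QR$ restricted to $\{W\}\cup\mathbb B$ is $-\frac{2}{\sqrt6}Q_1e_W\neq0$. So the vector $\theta$ of total effects of $Y$ on $\{W\}\cup\mathbb B$ is nonzero, as the earliest child of $Y$ shows. This vector is the same in both populations, because $\mathcal D$ has no edge within $\{W,Y\}\cup\mathbb B$.

The two models share the equation of $T$. Their values of $\tau^k_{Y,T}$ therefore differ by $\sum_v\alpha^k_{v,T}\theta_v$, and their total changes differ by $\sum_v\Delta[T,v]\theta_v$. These sums are nonzero for generic choices of the free entries in row $T$ of $R$ and $N$. ∎

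It remains to show that designs express minimum rank. The matrix $cc^\top$ has rank one, so it cannot prescribe a pattern directly. The following construction uses small sets to move its nonzero entries to the required positions.

**Lemma 4.3.** Given $\Pi$ and $r$, one can construct in time polynomial in $|\mathbb I|+|\mathbb J|+r$ a design that has a solution iff $\operatorname{mr}(\Pi)\le2r$. A solution with rational contributions yields a rational matrix with pattern $\Pi$ and rank at most $2r$.

*Proof.* Let $\mathbb S_*=\{s_f,s'_f:f\in\Pi\}$ and $\mathbb S=\mathbb I\sqcup\mathbb J\sqcup\mathbb S_*$. Call a pair *tight* if it is $\{i,j\}$ with $(i,j)\in\mathbb I\times\mathbb J$, or if it is one of $\{s_f,s'_f\}$, $\{s_f,i\}$, $\{s'_f,j\}$ with $f=(i,j)\in\Pi$. The family $(\mathbb S_b)$ consists of:

- $r$ copies of $\mathbb I\cup\mathbb J$, indexed by $b=1,\dots,r$;
- the quadruple $\{s_f,s'_f,i,j\}$, indexed by $f$, for each $f=(i,j)\in\Pi$;
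- every pair that is not tight, and every singleton.

Think of each $b$ as assigning a nonzero vector $(G[b,z],H[b,z])\in\mathbb R^2$ to each $z\in\mathbb S_b$. Its contributions are the values of the bilinear form $xy'+yx'$ on these vectors.

*From a solution to a matrix.* Let $f=(i,j)\in\Pi$. The quadruple $f$ is the only set containing any of the pairs $\{s_f,s'_f\}$, $\{s_f,i\}$, $\{s'_f,j\}$. By (2),
$$m_f(s_f,s'_f)\ne0,\qquad m_f(s_f,i)=m_f(s'_f,j)=0.$$
Suppose $f$ assigns $(x,y)$ to $s_f$ and $(x',y')$ to $s'_f$. The two equalities force it to assign $\kappa(x,-y)$ to $i$ and $\kappa'(x',-y')$ to $j$, with $\kappa\kappa'\ne0$. Hence
$$m_f(i,j)=-\kappa\kappa'\,m_f(s_f,s'_f)\ne0.$$

Put $M[i,j]=\sum_{b=1}^rm_b(i,j)$. This matrix has rank at most $2r$, and it is rational if the contributions are. Since $c_ic_j=0$, equation (2) gives $M[i,j]=-m_f(i,j)\neq0$ for $f=(i,j)\in\Pi$, and $M[i,j]=0$ outside $\Pi$.

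*From a matrix to a solution.* Let $M$ have pattern $\Pi$ and rank at most $2r$, and factor it through $\mathbb R^{2r}$. It has no zero row or column, so a generic change of basis in $\mathbb R^{2r}$ gives $M=\sum_{l=1}^{2r}x_ly_l^\top$ with no zero entry in any $x_l$ or $y_l$.

Let copy $b$ assign $(x_{2b-1}[i],x_{2b}[i])$ to $i$ and $(y_{2b}[j],y_{2b-1}[j])$ to $j$. Together, the copies contribute $M[i,j]$ to the entry $(i,j)$. Let the quadruple $f=(i,j)$ assign
$$s_f\mapsto(1,0),\qquad s'_f\mapsto(0,1),\qquad i\mapsto(1,0),\qquad j\mapsto(0,-M[i,j]).$$
With $c$ the indicator of $\mathbb S_*$, the matrix equation in (2) now holds at every tight pair.

A non-tight pair that assigns $(1,0)$ and $(1,\gamma)$ contributes $\gamma$ to its own entry and nothing to any other pair. Choose each $\gamma$ so that the equation holds there. Finally, a singleton that assigns $(1,\gamma/2)$ contributes $\gamma$ to one diagonal entry. Use the singletons to correct the diagonal. ∎

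## 5 Related works and discussion

The closest work is Assaad (2025), from which the setting is taken. His characterizations under a shared ordering concern common back-door and single-door sets, and they are consistent with the results above. For linear models, Theorem 1 extends them from layers of size one to arbitrary layers. Theorem 3 shows that, unless P = NP, there is no complete polynomial-time extension to all difference graphs. Wang et al. (2018), Ghoshal et al. (2019) and Bystrova and Devijver (2026) study the complementary task of learning the graph. Ghoshal et al. assume stable noise, which Theorem 3 also covers.

For one linear model with a known mixed graph, Drton et al. (2011) characterize global identifiability of all parameters by a condition that is easy to check. Dörfler et al. (2024) prove ∀ℝ-hardness of deciding whether a *given covariance matrix* determines the parameters of such a model. Their reduction uses hidden confounding and stores polynomial equations in the covariance entries. Gu et al. (2025) prove NP-hardness of finding invariant linear predictors, again from numerical input. In Theorem 3 the input contains no numerical data, and the equations arise from the zero pattern of $A_1-A_2$. To my knowledge, the complexity of global identifiability from a difference graph has not been determined before.

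Several ingredients are borrowed. Relating equivalent linear systems by an orthogonal matrix is standard for structural vector autoregressions (Rubio-Ramírez et al., 2010). Forcing is a variant of the peeling procedure for erasure codes, and the unforced vertices form a stopping set (Di et al., 2002). The ratio in the example of Section 3 uses an interaction with the population as an instrument, in the spirit of Small (2012). The hardness of matroid representability goes back to Mnëv's universality theorem, and the passage from point–line configurations to minimum rank is well known (see, e.g., Kopparty and Bhaskara Rao, 2008). The new step is the encoding of minimum rank in a difference graph in Lemmas 4.1–4.3.

The results concern identification for all parameter values, which is the guarantee that adjustment provides. They make no claim about identification outside a set of measure zero. They also depend on allowing Gaussian noise: if all noise variables are known to be non-Gaussian, each linear SCM is already determined by its own distribution (Shimizu et al., 2006).

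## 6 Conclusion

For linear models with no hidden confounding and a shared ordering, a difference graph identifies more than common adjustment reveals. Within a layer, forcing describes the gain exactly. One edge beyond the layered case, deciding global identifiability is ∀ℝ-complete, and the only witnesses of non-identifiability can have irrational covariances. The complexity of global identifiability for graphs of bounded degree, and for populations without a shared ordering, is left open here.
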